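# Domain Extension in Gaussian Differential Privacy for General Granularity Notions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private mechanism is often designed for well-behaved databases and must then be extended to all the others. For pure differential privacy (DP), this costs at most a factor 2 in the budget, whatever the granularity. The metric forms of Gaussian and zero-concentrated DP introduced by Guerra-Balboa et al. make it possible to ask the same question for these notions.

We show that the cost is polynomial and that its exponent depends on the granularity. At any fixed Gaussian budget $\mu$, the optimal factor is $\Theta(n^{1/3})$ for tabular databases with $n$ records, and $\Theta(n^{1/2})$ over all granularities of diameter $n$. The tabular lower bound is attained by a Gaussian mechanism. Allowing a small error in total variation removes the polynomial dependence on $n$, but still turns a small budget $\mu$ into about $\mu^{2/3}$. The results carry over to zero-concentrated DP, and our example also rules out a constant-factor extension theorem for approximate DP.

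## I. Introduction

Many DP mechanisms are first designed for a restricted class of databases, such as graphs of small degree or samples without outliers. Privacy, however, has to hold on every input. The curator therefore needs an *extension*: a mechanism that is private on the whole domain and agrees with the original one on the restricted class. For pure DP, Borgs et al. [2] proved that an extension with twice the budget always exists.

Guerra-Balboa et al. [1] study composition for arbitrary domains and granularities. Their common-domain theorems require all the composed mechanisms to be private on a single class. They also define metric versions of Gaussian DP (GDP) and zero-concentrated DP (zCDP), which are meaningful on any subclass, even one that contains no neighboring pair. This raises a question that, as far as we know, has not been considered:

> Can a mechanism with one of these guarantees on a subclass be extended to the whole class, and at what cost?

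Table I summarizes the answer.

| Notion | Setting | Worst-case factor in the budget | Result |
|---|---|---|---|
| Pure | Any metric | at most $2$ | [2] |
| Gaussian | Any metric, subclass of size $N$ | $O(\sqrt{\ln N})$ and $\Omega(\sqrt{\ln N/\ln\ln N})$ | Theorem 7 |
| Gaussian | Any granularity, diameter $n$ | $\Theta(n^{1/2})$ | Theorem 10 |
| Gaussian | Tabular, $n$ records | $\Theta(n^{1/3})$ | Theorem 11 |

*Table I. The cost of exact extension. In the last two rows the budget is fixed and $n$ grows.*

We make three contributions.

- We determine the order of the extension cost for tabular databases and for general granularities. The tabular upper bound does not depend on the universe of records or on the output space.
- For extensions with total variation error $\eta$, we determine the optimal budget up to a factor $(\ln n)^{1/3}$.
- We transfer these results to zCDP and give a lower bound for approximate DP. Thus none of the three relaxations in [1] shares the extension property of pure DP.

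Section II fixes the notation, and Section III develops our main tool. Sections IV and V treat general and tabular granularities. Section VI allows an error, Section VII covers the other notions, and Section VIII concludes. The proofs are collected in the Appendix.

*Related Work.* The closest result is that of [2]. Lipschitz extensions of *queries* are a standard tool in node-DP [6], [7]. For mechanisms, the target is instead a nonlinear space of probability distributions.

Johnson and Lindenstrauss [8] proved that Hilbert-valued Lipschitz maps extend from $N$ points with a loss of $O(\sqrt{\ln N})$. Theorem 7 is the analogue for mechanisms. Its idea of extending each sample path separately goes back to Marcus and Pisier [9].

We borrow several other ideas. The balancing that gives $\sqrt n$ parallels a bound for the 0-extension problem [11]. Our hard instances attach a second copy of a cube to the first, as in [10]. The max–min over subdatabases in Section V is adapted from Linder et al. [12], the information bound in Section V follows [4], and Section VI uses propose-test-release [13]. That zCDP and GDP are equivalent up to constants is shown in [5].

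## II. Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

| Symbol | Meaning |
|---|---|
| $\mathbb D'\subseteq\mathbb D$ | A nonempty subclass of a database class |
| $\mathbb D_n$ | Multisets of $n$ records from a given universe |
| $r(D)$ | Distance from $D$ to $\mathbb D'$ |
| $\mathcal S$ | Output space |
| $\Phi$ | Standard normal distribution function |
| $h(p)$ | $\sqrt{\ln(e/p)}$ |
| $\psi(x)$ | $\min\{x,\sqrt x\}$, increasing and subadditive |

*Table II. Notation.*

### A. Granularities and Gaussian Privacy

We follow [1]. A *granularity* $\mathcal G$ is a symmetric neighborhood relation on $\mathbb D$, and $d^{\mathcal G}$ is its shortest-path metric. For the bounded granularity on $\mathbb D_n$, we have $d^{\mathcal B}(D,D')=|D\setminus D'|$. We identify $\mathcal M(D)$ with its distribution on $\mathcal S$.

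For distributions $P,Q$, define the metrics
$$g(P,Q)=\sup_S\big|\Phi^{-1}(P(S))-\Phi^{-1}(Q(S))\big|,\qquad \tau(P,Q)=\sup_S\big|h(P(S))-h(Q(S))\big|.$$
Events of equal probability contribute $0$. The condition $g(P,Q)\le\mu$ says exactly that the trade-off function of $(P,Q)$ is at least that of $(\mathcal N(0,1),\mathcal N(\mu,1))$.

A mechanism is *$d$-Gprivate* if $g(\mathcal M(D),\mathcal M(D'))\le d(D,D')$ for all $D,D'$. It is *$\mathcal G$ $\mu$-GDP* if neighbors have $g$-distance at most $\mu$, which is equivalent to $\mu d^{\mathcal G}$-Gprivacy.

We use three facts from [3]. Post-processing does not increase $g$. We have $g(\mathcal N(x,I),\mathcal N(x',I))=\|x-x'\|_2$. Finally, the Rényi divergences, including the Kullback–Leibler divergence $D_1$, satisfy
$$D_\alpha(P\|Q)\le \alpha\, g(P,Q)^2/2\qquad(\alpha\ge1).\tag{1}$$

**Lemma 1.** *We have $g\asymp\tau$, and $|\Phi^{-1}(p)-\Phi^{-1}(p')|\asymp|h(p)-h(p')|$ for $p,p'\le1/2$. If $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$ are at most $\alpha\rho$ for all $\alpha>1$, then $g(P,Q)\lesssim\sqrt\rho$.*

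The sharp form of the last statement is in [5].

### B. The Classic Extension Theorem

**Definition 2 (Extension).** Let $\mathcal M$ have domain $\mathbb D'$. A mechanism $\widetilde{\mathcal M}$ with domain $\mathbb D$ and the same output space is an *$\eta$-extension* of $\mathcal M$ if $\widetilde{\mathcal M}(D)$ is within total variation distance $\eta$ of $\mathcal M(D)$ for all $D\in\mathbb D'$. An *extension* is a $0$-extension.

The subclass always carries the metric *induced* from $\mathbb D$. As noted in [1], this can differ from its own canonical metric. The induced metric is the relevant one here, since any restriction of a private mechanism is private for it.

**Theorem 3 (Pure extension [2]).** *Every $d$-private mechanism on a subset of a metric space $(\mathbb D,d)$ has a $2d$-private extension.*

## III. A Pointwise Description of Gaussian Privacy

Pure privacy says that, at each output, the log-density is a Lipschitz function of the database. This is what makes Theorem 3 possible. Gaussian privacy has a similar description in terms of the *square root* of the negative log-density, provided the base measure is chosen well.

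**Proposition 4 (Representation).** *Let $P_1,\dots,P_N$ have finite pairwise $g$-distances. There are a measure $\nu$ with $\nu(\mathcal S)\le2N^2$ and measurable functions $u_i\colon\mathcal S\to[0,\infty)$ such that*
$$P_i=e^{-u_i^2}\nu\qquad\text{and}\qquad|u_i-u_j|\le g(P_i,P_j)\ \text{ at every output.}$$

**Definition 5 (Closeness).** Distributions $P,Q$ are *$(\gamma,A)$-close* if they are the normalizations of measures $e^{-u^2}\nu$ and $e^{-v^2}\nu$, where $\nu$ is finite, $u,v\colon\mathcal S\to[0,\infty)$ satisfy $|u-v|\le\gamma$, and both measures have mass at least $e^{-A^2}\nu(\mathcal S)$.

**Proposition 6 (Reciprocal).** *If $P,Q$ are $(\gamma,A)$-close, then $g(P,Q)\lesssim\gamma+\psi(\gamma A)$. Moreover, the probabilities $p=P(S)$ and $p'=Q(S)$ of any non-null event satisfy*
$$|h(p)^2-h(p')^2|\le\gamma\,\big(h(p)+h(p')+4A\big).\tag{2}$$

These two propositions already give an extension theorem for arbitrary metrics.

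**Theorem 7 (Finite subclasses).** *Let $d$ be a finite pseudometric on $\mathbb D$, and let $|\mathbb D'|=N\ge3$. Every $d$-Gprivate mechanism on $\mathbb D'$ has a $Kd$-Gprivate extension with $K\lesssim\sqrt{\ln N}$. Any factor $K$ that works for all such instances satisfies $K\gtrsim\sqrt{\ln N/\ln\ln N}$.*

## IV. The Extension Theorem for General Granularities

Far from $\mathbb D'$, an extension may simply output a fixed distribution $P_0$. The difficulty is to reach $P_0$ gradually. Ordinary mixing does not achieve this: for every weight $\lambda\in(0,1]$, the mixture $(1-\lambda)\mathcal N(0,1)+\lambda\mathcal N(a,1)$ is at $g$-distance $|a|$ from $\mathcal N(0,1)$.

We use a different path. Let $Q$ be at finite distance from $P_0$, and let $q,p_0$ be their densities. For $\theta\in[-1,1]$, let $H_\theta(Q)$ have density proportional to
$$\max\{q,p_0\}^{1-\theta^2}q^{\theta^2}\quad(\theta\le0),\qquad \max\{q,p_0\}^{1-\theta^2}p_0^{\theta^2}\quad(\theta\ge0).$$
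This does not depend on the dominating measure. Also, $H_{-1}(Q)=Q$ and $H_1(Q)=P_0$.

**Proposition 8 (Contraction).** *We have $g(H_\theta(Q),H_{\theta'}(Q'))\lesssim g(Q,Q')+|\theta-\theta'|\,g(Q,P_0)$.*

It is therefore enough to extend to a neighborhood of $\mathbb D'$.

**Proposition 9 (Cutoff).** *Let $\mathcal M$ be $\mu d^{\mathcal G}$-Gprivate on a subclass of diameter at most $n$, and let $R\ge1$ be an integer. Suppose $\mathcal M$ has an extension to $\{D:r(D)\le R\}$ under which neighbors have $g$-distance at most $\kappa$. Then it has a $\mathcal G$ $\mu'$-GDP extension to $\mathbb D$ with $\mu'\lesssim\kappa+n\mu/R$.*

Running $\mathcal M$ on a nearest member of $\mathbb D'$ gives $\kappa=(2R+1)\mu$. For general granularities, the resulting bound is optimal.

**Theorem 10 (General granularities).** *Let $n\ge4$ and $\mu>0$.*

*(a) Every $\mu d^{\mathcal G}$-Gprivate mechanism on a subclass of diameter at most $n$ has a $\mathcal G$ $\mu'$-GDP extension with $\mu'\lesssim\sqrt n\,\mu$.*

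*(b) There is an absolute constant $C$ such that the following holds whenever $\mu\ge C/n$. For some finite class and granularity of diameter at most $n$, some mechanism as in (a) requires $\mu'\gtrsim\sqrt n\,\mu$.*

## V. The Extension Theorem for Tabular Databases

Our main result is that the standard granularity has a different exponent.

**Theorem 11 (Tabular databases).** *Let $n\ge2$ and $\mu>0$.*

*(a) For any universe of records, every $\mu d^{\mathcal B}$-Gprivate mechanism on a subclass of $\mathbb D_n$ has a bounded $\mu'$-GDP extension with*
$$\mu'\lesssim\begin{cases}n^{1/3}\mu&\text{if }\mu\ge n^{-1/3}\sqrt{\ln n},\\[2pt] (n\ln n)^{1/3}\mu&\text{for every }\mu.\end{cases}$$

*(b) For some finite universe, there is a $\mu d^{\mathcal B}$-Gprivate Gaussian mechanism on a subclass of $\mathbb D_n$ all of whose bounded $\mu'$-GDP extensions satisfy*
$$\mu'\ge\tfrac1{34}\big\lfloor(n/2)^{1/3}\big\rfloor\,\mu .$$

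### A. A Better Bound Near the Subclass

A database may have infinitely many neighbors, but it has few large subdatabases. We use this to lower $\kappa$ from about $R\mu$ to about $\sqrt R\,\mu$.

Fix one output distribution $P_0$ of $\mathcal M$. For $Y\in\mathbb D'$, let $\ell_Y$ be a finite version of the log-density of $\mathcal M(Y)$ with respect to $P_0$. For each multiset $Z$ of at most $n$ records, choose $\pi(Z)\in\mathbb D'$ minimizing $|Z\setminus\pi(Z)|$. Let $\partial_jD$ be the family of submultisets of $D$ of size $\max\{n-j,0\}$.

For $0\le j\le k$, define, at each output,
$$V_{k,j}(D)=\max_{Z\in\partial_jD}\ \min_{Z'\in\partial_kD,\ Z'\subseteq Z}\ell_{\pi(Z')},$$
$$F_k(D)=\frac1{k+1}\sum_{j=0}^kV_{k,j}(D),\qquad F(D)=\frac1{r(D)+1}\sum_{k=r(D)}^{2r(D)}F_k(D).$$
The function $e^{F(D)}$ is positive and bounded by a finite sum of densities. Let $Q_D$ be the normalization of $e^{F(D)}P_0$.

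**Proposition 12 (Smoothing).** *The mechanism $D\mapsto Q_D$ extends $\mathcal M$. Let $D,D'$ be neighbors and $s=1+\min\{r(D),r(D')\}$. Then $Q_D,Q_{D'}$ are $(24\mu,A)$-close with $A\lesssim\mu s+\sqrt{s\ln n}$. In particular,*
$$g(Q_D,Q_{D'})\lesssim\mu\sqrt s+\psi\big(\mu\sqrt{s\ln n}\big).\tag{3}$$

Balancing $\sqrt R$ against the term $n/R$ of Proposition 9 gives the exponent $1/3$.

### B. A Gaussian Mechanism That Is Hard to Extend

**Lemma 13.** *For every integer $m\ge1$ there are nonempty sets $J_1,\dots,J_{m^4}\subseteq[m^3]$, each of size at most $3$, such that every $J\subseteq[m^3]$ satisfies*
$$\#\{e:J_e\subseteq J\}\le8(|J|+m^2)^2/m^2 .$$

**Example 14.** Let $2m^3\le n$, and set
$$b=\lceil\mu^2m^2/32\rceil,\qquad\sigma=\mu m/\sqrt{32b}\le1 .$$
Consider vectors $x=(x_e)_{e\in[m^4]}$ made of cells $x_e\in\{\pm1\}^b$. We define two databases of $n$ rows, in which every record includes its row number.

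- In $D_x$, row $i\le m^3$ holds the cells $x_e$ with $i\in J_e$. The remaining rows are blank.
- $D_x^*$ is obtained from $D_x$ by writing all of $x$ into each of the next $m^2$ rows.

The subclass consists of the databases $D_x^*$, and the mechanism is $\mathcal M(D_x^*)=\mathcal N(\sigma x,I)$.

To check privacy, let $x\ne x'$ and let $J$ be the union of the $J_e$ with $x_e\ne x'_e$. Then $d^{\mathcal B}(D_x^*,D_{x'}^*)=|J|+m^2$. Lemma 13 gives $\|x-x'\|_2^2\le32b(|J|+m^2)^2/m^2$. Hence $\mathcal M$ is $\mu d^{\mathcal B}$-Gprivate.

The idea of the lower bound is as follows. On $D_x^*$, the mechanism reveals about $\mu^2m^6$ nats about a random $x$. Since $D_x$ is only $m^2$ rows away, an extension with $\mu'\ll m\mu$ must reveal a comparable amount there. But $D_x$ consists of $m^4$ independent cells, each stored in at most three rows, so only $O(\mu'^2m^4)$ nats can be revealed.

## VI. Extensions with an Error

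An exact extension must reproduce even the far tails of $\mathcal M$. If a small error is acceptable, the curator can test privately whether $r(D)$ is small, and sample from $Q_D$ only in that case.

**Theorem 15 (Extension with error).** *Let $n\ge2$, $\mu>0$, $0<\eta\le1/8$ and $L=\ln(1/\eta)$.*

*(a) Every $\mu d^{\mathcal B}$-Gprivate mechanism on a subclass of $\mathbb D_n$ has a bounded $\mu'$-GDP $\eta$-extension with*
$$\mu'\lesssim\mu+\big(\mu^2\sqrt L\,\ln n\big)^{1/3}.$$

*(b) If $\mu\le\sqrt L$ and $n\ge384\sqrt L/\mu$, then some mechanism of Example 14 requires $\mu'\gtrsim(\mu^2\sqrt L)^{1/3}$.*

Thus the obstruction is not confined to the tails. Even for $\eta=1/8$, the ratio $\mu'/\mu$ is unbounded as $\mu\to0$.

## VII. Other DP-Based Notions

### A. Unbounded and Zero-Concentrated DP

A mechanism is *$\rho d^2$-zCprivate* [1] if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\alpha\rho\,d(D,D')^2$ for all $\alpha>1$ and all $D,D'$.

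**Corollary 16.** *Up to absolute constants, Theorems 11 and 15 also hold for the unbounded granularity on databases of at most $n$ records. Likewise, Theorems 7, 10, 11 and 15 hold for zero-concentrated privacy, with $\sqrt\rho$ in place of $\mu$. In particular, for fixed $\rho$, the worst-case budget of an exact tabular extension is $\Theta(n^{2/3}\rho)$.*

### B. Approximate DP

In the notation of [1], a mechanism is *$(\varepsilon d,\delta[d]_\varepsilon)$-private* if databases at distance $j$ satisfy the approximate DP inequality with parameters $j\varepsilon$ and $\delta(e^{j\varepsilon}-1)/(e^\varepsilon-1)$.

**Theorem 17.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $\mu=\varepsilon/\sqrt{2\ln(1.25/\delta)}$, and suppose $\mu\le c$ and $n\ge C/\mu$. For some finite universe, there is an $(\varepsilon d^{\mathcal B},\delta[d^{\mathcal B}]_\varepsilon)$-private mechanism on a subclass of $\mathbb D_n$ all of whose bounded $(\varepsilon',\delta')$-DP $\frac18$-extensions satisfy*
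$$\varepsilon'^2+\delta'\gtrsim\mu^{4/3}.$$

Taking $\delta=\varepsilon^2$ and $\varepsilon\to0$ shows that no constant $K$ guarantees a $(K\varepsilon,K\delta)$-DP extension.

## VIII. Conclusions

Enlarging the domain of a mechanism costs a constant factor under pure DP and a polynomial factor under Gaussian or zero-concentrated DP. On the Gaussian scale, the worst-case exponent is $1/3$ for tabular databases and $1/2$ for general granularities. For tabular data, tolerating a small error leaves only a logarithmic dependence on $n$.

*Future work.* A gap of $(\ln n)^{1/3}$ remains in Theorem 15, and in Theorem 11 for very small budgets. Our extensions are not computationally efficient, and our hard subclasses are built for the purpose. It remains to determine the cost for specific natural subclasses, such as bounded-degree graphs under node-DP, and to find the optimal trade-off for approximate DP.

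## Appendix: Proofs

### Proofs of Section II: Preliminaries

**Proof of Lemma 1.** The function $|h'(p)|=1/(2p\,h(p))$ is decreasing on $(0,1]$. By the normal tail asymptotics, $(\Phi^{-1})'(p)\sim1/(p\sqrt{2\ln(1/p)})$ as $p\to0$. Continuity and symmetry give
$$(\Phi^{-1})'(p)\asymp|h'(p)|+|h'(1-p)|\qquad(0<p<1).$$
For $p\le1/2$ the first term dominates. Integrating, and using both an event and its complement, proves the first two claims.

For the last claim we may assume $\rho>0$. Hölder's inequality gives $P(S)\le(e^{\alpha\rho}Q(S))^{1-1/\alpha}$. Put $t=\sqrt{\ln(1/Q(S))}$. If $\sqrt\rho<t<\infty$, the choice $\alpha=t/\sqrt\rho$ yields $\sqrt{\ln(1/P(S))}\ge t-\sqrt\rho$. This inequality is trivial for smaller $t$, and $P,Q$ have the same null sets. By symmetry, and because $t\mapsto\sqrt{1+t^2}$ is 1-Lipschitz, $\tau(P,Q)\le\sqrt\rho$. ∎

### Proofs of Section III: A Pointwise Description of Gaussian Privacy

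**Proof of Proposition 4.** Discard repeated distributions, so that $g_{ij}=g(P_i,P_j)>0$ for $i\ne j$. The $P_i$ have the same null sets, so they have positive finite densities $p_i$ with respect to their sum. Put
$$\ell_{ij}=\ln(p_i/p_j),\qquad w_{ij}=\frac{(\ell_{ij}-g_{ij}^2)_+}{2g_{ij}}\quad(i\neq j),\qquad w_{ii}=0 .$$
Let $\nu$ have density $\max_{i,j}p_ie^{w_{ij}^2}$, and define $u_i\ge0$ by $P_i=e^{-u_i^2}\nu$. Then $u_i\ge w_{ij}$, so
$$u_j^2=u_i^2+\ell_{ij}\le u_i^2+2g_{ij}w_{ij}+g_{ij}^2\le(u_i+g_{ij})^2 .$$
This is the pointwise bound.

By (1), $\mathbb E_{P_i}e^{\lambda\ell_{ij}}\le e^{\lambda(1+\lambda)g_{ij}^2/2}$ for $\lambda>0$. The Chernoff bound gives, for $t>0$,
$$P_i(w_{ij}>t)\le P_i(\ell_{ij}-g_{ij}^2/2>2g_{ij}t)\le e^{-2t^2}.$$
Hence $\mathbb E_{P_i}e^{w_{ij}^2}\le1+\int_0^\infty2te^{-t^2}\,dt=2$. Summing over $i,j$ gives $\nu(\mathcal S)\le2N^2$. ∎

**Proof of Proposition 6.** We may assume $\gamma>0$. For a non-null event $S$, put
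$$t_u(S)=\Big(\ln\frac{\nu(\mathcal S)}{\int_Se^{-u^2}d\nu}\Big)^{1/2}.$$
We first show that $|u-v|\le\gamma$ alone implies
$$|t_u(S)-t_v(S)|\le\gamma.\tag{4}$$
For $0<\lambda<1$ we have $u^2\le(v+\gamma)^2\le v^2/(1-\lambda)+\gamma^2/\lambda$. Jensen's inequality for the probability measure $\nu/\nu(\mathcal S)$ then gives
$$t_v(S)^2\ge(1-\lambda)\big(t_u(S)^2-\gamma^2/\lambda\big).$$
If $t_u(S)>\gamma$, take $\lambda=\gamma/t_u(S)$ to get $t_v(S)\ge t_u(S)-\gamma$. Symmetry proves (4).

Now $h(p)^2=1+t_u(S)^2-t_u(\mathcal S)^2$ and $t_u(\mathcal S)\le A$, so $t_u(S)\le h(p)+A$. The same holds for $v$ and $p'$. Applying (4) to $S$ and to $\mathcal S$ gives (2).

Let $z=|h(p)-h(p')|$. Since $h(p)+h(p')\ge\max\{2,z\}$, inequality (2) implies both $z\le\gamma+2\gamma A$ and $z(z-\gamma)\le4\gamma A$. Thus $z\le\gamma+2\psi(\gamma A)$, and Lemma 1 finishes the proof. ∎

**Proof of Theorem 7.** Apply Proposition 4 to the distributions $\mathcal M(Y)$, $Y\in\mathbb D'$. Define
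$$v_D=\min_{Y\in\mathbb D'}\big(u_Y+d(D,Y)\big)-r(D)\ge0 .$$
Then $v_Y=u_Y$ on $\mathbb D'$ and $|v_D-v_{D'}|\le2d(D,D')$. For $Y$ nearest to $D$ we have $v_D\le u_Y$, so $e^{-v_D^2}\nu$ has mass at least $1$. The normalized measures form an extension. By Proposition 6 with $A^2=\ln(2N^2)$, it has $K\lesssim\sqrt{\ln N}$.

For the lower bound we use the following result [8], [10]. There are a metric space, an $N$-point subset, and a 1-Lipschitz map $f$ from the subset to Hilbert space, such that every extension of $f$ has Lipschitz constant $\gtrsim\sqrt{\ln N/\ln\ln N}$. By projection and compactness, we may take the target finite-dimensional and the metric space finite.

Rescale the metric and $f$ so that the diameter is at most $1/K$. Let $(Q_D)$ be a $Kd$-Gprivate extension of $Y\mapsto\mathcal N(f(Y),I)$. Fix $Y_0\in\mathbb D'$ and a unit vector $w$, and put $\zeta(y)=\langle w,y-f(Y_0)\rangle$. By (1) with $\alpha=2$ and Cauchy–Schwarz, $\mathbb E_{Q_D}\zeta^2\le\sqrt{3e}$. The same two facts give
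$$|\mathbb E_{Q_D}\zeta-\mathbb E_{Q_{D'}}\zeta|^2\le\sqrt{3e}\,\big(e^{K^2d(D,D')^2}-1\big)\le9K^2d(D,D')^2 .$$
So the mean of $Q_D$ is a $3K$-Lipschitz extension of $f$. ∎

### Proofs of Section IV: The Extension Theorem for General Granularities

**Proof of Proposition 8.** Apply Proposition 4 to $P_0,Q,Q'$, obtaining $u_0,u,u'$ and a measure $\nu$ of mass at most $18$. The unnormalized density of $H_\theta(Q)$ with respect to $\nu$ is $e^{-w^2}$, where
$$w=\sqrt{(1-\theta^2)a^2+\theta^2b^2},\qquad a=\min\{u,u_0\},\qquad b=\begin{cases}u&\theta\le0,\\u_0&\theta>0.\end{cases}$$
Since $w\le b$, its mass is at least $1$.

The function $w$ is continuous in $\theta$. Since $w\ge|\theta|b$, wherever $\theta\neq0$ and $b>0$ we have
$$|\partial_\theta w|=|\theta|(b^2-a^2)/w\le2(b-a)\le2g(Q,P_0).$$
If $b=0$, then $w$ vanishes on that half of the interval. For fixed $\theta$, replacing $u$ by $u'$ changes each of $a,b$ by at most $g(Q,Q')$. By Minkowski's inequality, it changes $w$ by at most the same amount.

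The two distributions are therefore $(\gamma,\sqrt{\ln18})$-close with $\gamma=g(Q,Q')+2|\theta-\theta'|g(Q,P_0)$. Apply Proposition 6. ∎

**Proof of Proposition 9.** Let $(Q_D)$ be the given partial extension, and let $P_0$ be any output distribution of $\mathcal M$. Following a shortest path to $\mathbb D'$ shows that $g(Q_D,P_0)\le\kappa R+n\mu$ whenever $r(D)\le R$. Define
$$\widetilde{\mathcal M}(D)=\begin{cases}H_{2r(D)/R-1}(Q_D)&r(D)\le R,\\P_0&r(D)>R.\end{cases}$$
This extends $\mathcal M$. If two neighbors both have $r\le R$, Proposition 8 bounds their distance by a constant times $\kappa+(\kappa R+n\mu)/R$. Otherwise both have $r\ge R$, and both receive $P_0$. ∎

**Proof of Theorem 10.** For (a), run $\mathcal M$ on a nearest member of $\mathbb D'$ and apply Proposition 9 with $R=\lceil\sqrt n\rceil$.

*Construction for (b).* Let $m=\lfloor\sqrt n/2\rfloor$. For an integer $b\ge8$ chosen below, put $\varepsilon=2\ln b$ and $k=2m^2e^{\varepsilon m^2}$, which is an integer. Start with the Hamming graph on $[b]^k$. Join each $x$ to a new vertex $x^*$ by a path of length $m$, and to a common hub by a path of length $m^2$. The diameter is at most $2m^2+2m\le n$. If $d_H$ denotes Hamming distance, then
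$$d^{\mathcal G}(x^*,x'^*)=2m+\min\{d_H(x,x'),2m^2\}\qquad(x\ne x').$$

Let $\mathbb D'$ consist of the vertices $x^*$. On input $x^*$, the mechanism picks $i\in[k]$ uniformly and outputs $(i,y)$, where $y\in[b]$ has probability proportional to $e^{\varepsilon\mathbf 1[y=x_i]}$. The probability that $y\ne x_i$ is at most $1/b$.

*Privacy.* Let $P=\mathcal M(x^*)$ and $Q=\mathcal M(x'^*)$. Their likelihood ratio lies in $[e^{-\varepsilon},e^\varepsilon]$, so $\tau(P,Q)\le\sqrt\varepsilon$.

If $d_H(x,x')\le2m^2$, they also agree outside a set $E$ that has probability at most $e^{-\varepsilon m^2}$ under both. Let $\nu=P$ outside $E$ and $\nu=e^{\varepsilon m^2}\max\{P,Q\}$ on $E$, so that $\nu(\mathcal S)\le3$. Write $P=e^{-u^2}\nu$ and $Q=e^{-v^2}\nu$. Outside $E$ we have $u=v=0$. On $E$ we have $u,v\ge m\sqrt\varepsilon$ and $|u^2-v^2|\le\varepsilon$. Proposition 6 gives $g(P,Q)\lesssim\sqrt\varepsilon/m$.

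Together, the two bounds show that $\mathcal M$ is $C_1\sqrt\varepsilon\,m^{-2}d^{\mathcal G}$-Gprivate for an absolute constant $C_1$. Take the largest $b$ with $C_1\sqrt\varepsilon\le\mu m^2$. If $\mu n$ exceeds a large enough constant, then $b\ge8$ and $\sqrt\varepsilon\asymp\mu m^2$.

*Lower bound.* Let $\widetilde{\mathcal M}$ be a $\mathcal G$ $\mu'$-GDP extension. It suffices to show that $\mu'\gtrsim\sqrt\varepsilon/m$. This is immediate if $m\mu'>-\Phi^{-1}(1/b)$. Otherwise, for every $x\in[b]^k$, the output of $\widetilde{\mathcal M}(x)$ has the form $(i,x_i)$ with probability at least $1/2$.

Choose $x$ and $i$ uniformly, and obtain $x'$ by resampling coordinate $i$. Let $p$ and $p'$ be the probabilities of the output $(i,x_i)$ under $\widetilde{\mathcal M}(x)$ and $\widetilde{\mathcal M}(x')$. Then $\mathbb Ep\ge1/(2k)$. The pair $(i,x_i)$ is uniform and independent of $x'$, so $\mathbb Ep'=1/(bk)$.

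Some choice therefore has $p-bp'/4\ge1/(4k)$. For this choice, $p\ge1/(4k)$ and $p'\le4p/b$. Since $\ln k\lesssim\varepsilon m^2$,
$$\mu'\gtrsim h(p')-h(p)\ge\sqrt{h(p)^2+\ln(b/4)}-h(p)\ge\frac{\ln(b/4)}{2\sqrt{\ln(ebk)}}\gtrsim\frac{\sqrt\varepsilon}m .\qquad∎$$

### Proofs of Section V: The Extension Theorem for Tabular Databases

**Proof of Proposition 12.** If $D\in\mathbb D'$, then $r(D)=0$ and $F(D)=\ell_{\pi(D)}=\ell_D$. So $(Q_D)$ is an extension.

Let $D,D'$ be neighbors with $r=r(D)\le r(D')$, so that $s=r+1$. Only the databases in
$$\mathcal Y=\{\pi(Z):Z\in\partial_kD\cup\partial_kD',\ 0\le k\le2s\}$$
enter $F(D)$ and $F(D')$. There are at most $2(n+1)^{2s}$ of them. For $Z\in\partial_kD$ with $k\le2s$, the choice of $\pi$ gives
$$|D\setminus\pi(Z)|\le|D\setminus Z|+|Z\setminus\pi(Z)|\le k+r(D)\le3s,$$
and similarly for $D'$. Thus $\mathcal Y$ has diameter at most $7s$.

*Step 1: stability at each output.* Put $\Delta=\max_{\mathcal Y}\ell_Y-\min_{\mathcal Y}\ell_Y$. Every $Z\in\partial_jD$ contains a member of $\partial_{j+1}D'$. Passing to that member can only increase the inner minimum in the definition of $V$. Hence
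$$V_{k,j}(D)\le V_{k,j+1}(D')\qquad(j<k).$$
Summing over $j$ gives, for $k\le2s$,
$$F_k(D)-F_k(D')\le\frac{V_{k,k}(D)-V_{k,0}(D')}{k+1}\le\frac\Delta{k+1}.$$
The same holds with $D$ and $D'$ exchanged.

If $r(D')=r+1$, the averaging window also changes, from $\{r,\dots,2r\}$ to $\{r+1,\dots,2r+2\}$. The uniform distributions on these windows are at total variation distance $2/(r+2)$. In either case,
$$|F(D)-F(D')|\le3\Delta/s.\tag{5}$$

*Step 2: closeness.* Apply Proposition 4 to $\{\mathcal M(Y):Y\in\mathcal Y\}$. Put $B=7s\mu$ and $a=\min_{\mathcal Y}u_Y$, so that every $u_Y$ lies in $[a,a+B]$.

Adding one function to all the $\ell_Y$ adds that same function to $F$. Therefore
$$e^{F(D)}P_0=e^{-U^2}\nu,\qquad e^{F(D')}P_0=e^{-U'^2}\nu,\qquad U,U'\in[a,a+B].$$
By (5), $|U^2-U'^2|\le3B(2a+B)/s$.

Set $u=\sqrt{U^2+B^2}$ and $v=\sqrt{U'^2+B^2}$. This leaves the normalized measures unchanged, and
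$$|u-v|\le\frac{3B(2a+B)}{2s\sqrt{a^2+B^2}}\le\frac{3\sqrt5\,B}{2s}\le24\mu .$$
For any $Y\in\mathcal Y$, both $u$ and $v$ are within $2B$ of $u_Y$. By (4),
$$t_u(\mathcal S),\,t_v(\mathcal S)\le\sqrt{\ln\nu(\mathcal S)}+2B\lesssim\sqrt{s\ln n}+\mu s .$$
This proves closeness. Inequality (3) follows from Proposition 6, the subadditivity of $\psi$, and $\psi(\mu^2s)\le\mu\sqrt s$. ∎

**Proof of Lemma 13.** Form each $J_e$ from three independent uniform elements of $[m^3]$. Fix $J$ of size $j\ge m^2$, and put $w=\lceil8j^2/m^2\rceil\ge8j$. The probability that $J$ contains at least $w$ of the sets is at most
$$\Big(\frac{e\,m^4(j/m^3)^3}{w}\Big)^w\le\Big(\frac{ej}{8m^3}\Big)^w\le\Big(\frac j{em^3}\Big)^{8j}.$$
There are at most $(em^3/j)^j$ sets of size $j$. The total failure probability is therefore at most $\sum_{j\ge1}e^{-7j}<1$. A smaller $J$ is handled by enlarging it to size $m^2$. ∎

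**Proof of Theorem 11.** *(a)* By (3) and Proposition 9, for every integer $R\ge1$ there is an extension with
$$\mu'\lesssim\mu\sqrt R+\psi\big(\mu\sqrt{R\ln n}\big)+n\mu/R .$$
If $\mu\ge n^{-1/3}\sqrt{\ln n}$, take $R=\lceil n^{2/3}\rceil$. Then $\sqrt{\ln n}\le\mu\sqrt R$, so $\psi(x)\le\sqrt x$ bounds the middle term by $\mu\sqrt R$. For general $\mu$, use $\psi(x)\le x$ and $R=\lceil(n^2/\ln n)^{1/3}\rceil$.

*(b)* Consider Example 14, and put $k=bm^4$ and $a=\sigma\sqrt k=\mu m^3/\sqrt{32}$. Let $\widetilde{\mathcal M}$ be any bounded $\mu'$-GDP mechanism on $\mathbb D_n$. Draw $X$ uniformly and then $W\sim\widetilde{\mathcal M}(D_X)$.

The cells of $X$ are independent, and changing one cell changes at most three rows of $D_X$. The chain rule for mutual information, convexity of $D_1$, and (1) give
$$I(X;W)\le\sum_eI(X_e;W\mid X_{-e})\le\tfrac92\,m^4\mu'^2.\tag{6}$$

With $\operatorname{sgn}0=1$, define the statistic
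$$\xi(x,w)=k^{-1/2}\sum_{i=1}^kx_i\operatorname{sgn}(w_i),$$
where the sum runs over all $k$ bits. Call a variable *subgaussian* if its centered moment generating function is at most $e^{\lambda^2/2}$. Hoeffding's lemma gives two facts.

1. If $W^*\sim\mathcal M(D_x^*)$, then $\xi(x,W^*)$ is subgaussian. Its mean is $\sqrt k\,(2\Phi(\sigma)-1)\ge2a/3$, because $\sigma\le1$.
2. Under the product of the marginals of $X$ and $W$, $\xi$ is subgaussian with mean $0$.

If $\xi$ is subgaussian under $P$, then $|\mathbb E_Q\xi-\mathbb E_P\xi|\le\sqrt{2D_1(Q\|P)}$ for every $Q$ [14, Lemma 4.18].

Now suppose $\widetilde{\mathcal M}$ extends $\mathcal M$. Since $d^{\mathcal B}(D_x,D_x^*)=m^2$, fact 1 and (1) give $\mathbb E\,\xi(X,W)\ge2a/3-m^2\mu'$. Fact 2 and (6) give $\mathbb E\,\xi(X,W)\le3m^2\mu'$. Therefore
$$\mu'\ge\frac a{6m^2}=\frac{m\mu}{6\sqrt{32}}\ge\frac{m\mu}{34}.$$
Take $m=\lfloor(n/2)^{1/3}\rfloor$. ∎

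### Proofs of Section VI: Extensions with an Error

**Proof of Theorem 15.** *(a)* Put
$$\kappa=\mu+(\mu^2\sqrt L\ln n)^{1/3},\qquad R=2\sqrt{2L}/\kappa,\qquad\lambda_D=\Phi\big(\sqrt{2L}-\kappa r(D)\big).$$
Then $\kappa R\ge1$ and $\mu\sqrt{R\ln n}\lesssim\kappa$.

On input $D$, output a sample of $Q_D$ with probability $\lambda_D$, and a new symbol $\bot$ otherwise. A final post-processing replaces $\bot$ by a fixed element of $\mathcal S$. On $\mathbb D'$, the error is at most $\Phi(-\sqrt{2L})\le\eta$.

Let $D,D'$ be neighbors with $r=r(D)\le r(D')$. Changing the weight from $\lambda_D$ to $\lambda_{D'}$ costs at most $\kappa$ in $g$, because the decision is a post-processing of $\mathcal N(\kappa r(D),1)$. It remains to bound the cost of changing $Q_D$ to $Q_{D'}$ at the fixed weight $\lambda=\lambda_D$. By post-processing, this cost is at most $g(Q_D,Q_{D'})$.

If $r=0$, then (3) and $\psi(x)\le x^{2/3}$ bound the cost by $O(\kappa)$. If $1\le r\le R$, then (3) bounds it by $O(\mu\sqrt{R\ln n})=O(\kappa)$.

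Suppose $r>R$. Then $\lambda\le\Phi(-\kappa r/2)\le1/2$, and so $h(\lambda)\ge\kappa r/3$. By taking complements, it suffices to consider events that avoid $\bot$. Their probabilities are $\lambda p,\lambda p'\le1/2$, where $p,p'$ are the probabilities under $Q_D,Q_{D'}$. We have
$$h(\lambda p)^2=h(p)^2+\ln(1/\lambda),\qquad h(\lambda p)\ge\max\{h(p),h(\lambda)\},$$
and likewise for $p'$. Hence (2) and Proposition 12 give
$$|h(\lambda p)-h(\lambda p')|\lesssim\mu+\frac{\mu(\mu r+\sqrt{r\ln n})}{\kappa r}\le2\mu+\frac{\mu\sqrt{R\ln n}}{\kappa R}\lesssim\kappa .$$
Lemma 1 converts this into the required bound on $g$.

*(b)* Take $m=\lceil(24\sqrt L/\mu)^{1/3}\rceil$ in Example 14. The hypotheses give $m^3\asymp\sqrt L/\mu$ and $2m^3\le n$. Let $\widetilde{\mathcal M}$ be a bounded $\mu'$-GDP $\eta$-extension, and keep the notation from the proof of Theorem 11(b). Then $e^{-a^2/18}\le\eta$.

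By fact 1, the event $\xi(x,\cdot)\le a/3$ has probability at most $2\eta\le1/4$ under $\widetilde{\mathcal M}(D_x^*)$. If $m^2\mu'>-\Phi^{-1}(2\eta)$, then $\mu'\gtrsim\sqrt L/m^2$.

Otherwise, this event has probability at most $1/2$ under $\widetilde{\mathcal M}(D_x)$. Thus $\xi>a/3$ has probability at least $1/2$ under the joint law of $(X,W)$. By fact 2, it has probability at most $\eta$ under the product law. Data processing gives
$$I(X;W)\ge L/2-\ln2\ge L/6.\tag{7}$$
By (6), we again get $\mu'\gtrsim\sqrt L/m^2$. Finally, $\sqrt L/m^2\asymp(\mu^2\sqrt L)^{1/3}$. ∎

### Proofs of Section VII: Other DP-Based Notions

**Proof of Corollary 16.** Pad each database to size $n$ with copies of a new record. The bounded distance between two padded databases lies between $|D\triangle D'|/2$ and $|D\triangle D'|$, which transfers the upper bounds. On databases of size exactly $n$ we have $|D\triangle D'|=2d^{\mathcal B}(D,D')$, which transfers the lower bounds. The zero-concentrated statements follow from (1) and Lemma 1. ∎

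**Proof of Theorem 17.** Use the mechanism from the proof of Theorem 15(b) with $\eta=1/8$. Then $m\asymp\mu^{-1/3}$, and $b=1$ if $c$ is small enough.

Two Gaussians with identity covariance and means at most $\mu$ apart are $(\varepsilon,\delta)$-indistinguishable [15, Theorem A.1]. For databases at distance $j$, divide the segment between the two means into $j$ equal steps and chain these inequalities. This shows that $\mathcal M$ is $(\varepsilon d^{\mathcal B},\delta[d^{\mathcal B}]_\varepsilon)$-private.

Suppose a $\frac18$-extension has $\varepsilon'^2+\delta'\le\beta^2/m^4$ for a small constant $\beta$. Group privacy over $m^2$ rows shows that $\xi(x,\cdot)\le a/3$ has probability at most $e^\beta(1/4+\beta^2)\le1/2$ under $\widetilde{\mathcal M}(D_x)$. So (7) holds.

On the other hand, every $(\varepsilon_0,\delta_0)$-DP channel on one bit is a post-processing of the channel that reveals the bit with probability $\delta_0$ and otherwise applies $\varepsilon_0$-randomized response [16]. It therefore carries $O(\varepsilon_0^2+\delta_0)$ nats. Each cell is now a single bit stored in at most three rows. Group privacy and the first inequality in (6) give
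$$I(X;W)\lesssim m^4(\varepsilon'^2+\delta')\le\beta^2 .$$
For small enough $\beta$, this contradicts (7). Hence $\varepsilon'^2+\delta'\gtrsim m^{-4}\asymp\mu^{4/3}$. ∎
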